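# An Elementary Proof of Identifiability for the Rectified Fisher-Bingham Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the global identifiability theorem of Han, Perez-Tamayo, Holscher, and Zhu (2026) for the rectified and renormalized Fisher-Bingham model of compositional data with zeros. The original proof continues an identity analytically from the positive orthant to the whole sphere, compares antipodal points, and diagonalizes a symmetric matrix. The proof given here replaces these three steps by substituting five rational points for each pair of coordinates. It covers every dimension $p\ge2$ and all parameter values. The same substitution bounds parameter differences by log-density differences, with a constant that does not depend on the dimension.

## 1 Introduction

Microbiota studies often compare groups through vectors of relative abundances, many of which contain exact zeros. Such vectors are compositions: their entries are nonnegative and add to one (Aitchison, 1982). A comparison of model parameters between groups can be interpreted only if the distribution of the recorded compositions determines those parameters. This needs proof when the zeros come from censoring a latent variable.

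Taking square roots carries a composition with $p$ parts to the closed spherical orthant
$$
\mathcal S^{p-1}_{\ge0}=\{y\in\mathbb R^p:\ y^\top y=1,\ y_1,\dots,y_p\ge0\}.
$$
Stephens (1982) and Scealy and Welsh (2011) used this map to bring directional distributions to compositional data. Han et al. (2026) obtained exact zeros with positive probability by censoring a Fisher-Bingham vector at zero and rescaling it to unit length. Their Theorem 1 shows that this rectified and renormalized Fisher-Bingham (RRFB) model is identifiable up to a scalar shift of its matrix parameter. Their proof rests on the identity theorem for real-analytic functions on the sphere.

The closest other result concerns the power interaction models of Yu, Drton, and Shojaie (2021). Their Theorem 2 treats a family of kernels on the simplex indexed by two exponents, and lists four exceptional cases. When both exponents equal $1/2$, it says that an unnormalized Fisher-Bingham kernel on the orthant determines its parameters. The algebraic fact behind RRFB identifiability is therefore not new.

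The contribution of this note is a direct proof of the full theorem that uses only continuity and arithmetic. The opening step, restriction to compositions without zeros, is taken from Han et al. The evaluation step is suggested by the classical fact that five points determine a conic. None of these earlier results is assumed in the proof.

## 2 Review of the Fisher-Bingham Distribution

Write $\sigma$ for surface measure on the unit sphere $\mathcal S^{p-1}\subset\mathbb R^p$. For a symmetric $p\times p$ matrix $A$ and a vector $\gamma\in\mathbb R^p$, the Fisher-Bingham distribution has $\sigma$-density proportional to
$$
k_{A,\gamma}(z)=\exp(-z^\top Az+\gamma^\top z)
$$
(Kent, 1982; Mardia and Jupp, 2000). Because $z^\top z=1$, a constant in the exponent can be moved into the matrix:
$$
k_{A+cI_p,\gamma}=e^{-c}\,k_{A,\gamma},\qquad c\in\mathbb R. \tag{1}
$$
At best, then, $A$ can be identified up to such a shift. Requiring its smallest eigenvalue to be zero selects one representative.

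## 3 Identifiability of the Rectified and Renormalized Model

The following construction is that of Han et al. (2026). Let $\mathcal E$ be the set of unit vectors with at least one positive coordinate, and put $\mathcal C_{\mathcal E}(A,\gamma)=\int_{\mathcal E}k_{A,\gamma}\,d\sigma$, a finite positive number. The latent vector $Z$ has density $k_{A,\gamma}/\mathcal C_{\mathcal E}(A,\gamma)$ on $\mathcal E$, and the observation is
$$
Y=T(Z),\qquad T(z)=\frac{z^+}{\|z^+\|_2},\qquad z_j^+=\max(z_j,0).
$$
The orthant splits into faces according to which coordinates are positive. Let $\mu$ be the sum of the surface measures of these faces, with unit mass at each vertex. The density of $Y$ with respect to $\mu$ is denoted by $f_{\mathrm{RRFB}}(\cdot\mid A,\gamma)$.

**Theorem 1** (Global identifiability; Han et al., 2026). *Let $p\ge2$. For real symmetric $p\times p$ matrices $A,A'$ and vectors $\gamma,\gamma'\in\mathbb R^p$, the following are equivalent:*

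*(i) $f_{\mathrm{RRFB}}(\cdot\mid A,\gamma)=f_{\mathrm{RRFB}}(\cdot\mid A',\gamma')$ $\mu$-almost everywhere;*

*(ii) $\gamma'=\gamma$, and $A'=A+cI_p$ for some real $c$.*

The idea is to move the normalizing constants into the matrix at the outset, as in (1). Equality of densities then says that a quadratic form equals a linear form on the orthant. In a coordinate plane, a nontrivial equation of this kind defines a conic through the origin, and such a conic cannot share five points with the unit circle. Appendix A proves the theorem by checking this directly at five explicit points.

Since only finitely many values enter the argument, it also applies when the densities are merely close.

**Proposition 2** (Stability). *In the setting of Theorem 1, suppose that the two log-densities differ in absolute value by at most $\varepsilon$ at $\sigma$-almost every unit vector with all coordinates positive. Then, for some real $c$, every entry of $\gamma'-\gamma$ and of $A'-A-cI_p$ has absolute value at most $495\,\varepsilon$.*

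This supplement is proved in Appendix B and is not needed for Theorem 1.

## 4 Discussion

The only earlier proof of Theorem 1 that I know is in Web Appendix B of Han et al. (2026). It separates the linear term from the quadratic term by comparing $y$ with $-y$. The orthant contains no antipodal pair, so that proof must first extend the identity to the whole sphere, using the analytic structure of the sphere, its connectedness, and the identity theorem. It then identifies the matrix by the spectral theorem.

The proof in Appendix A shares the reduction to the positive face, the continuity step, and the converse. Its remaining work is to solve three linear equations in three unknowns, which identifies the vector and the matrix together. It requires no analytic continuation, differentiation, or eigenvectors.

The analytic argument does apply unchanged to any nonempty open subset of the sphere, whereas the five points used here are chosen for the orthant. Theorem 1 does not need that extra generality. In return, the explicit points give Proposition 2, whose constant has not been optimized.

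## Supplementary Materials

### Appendix A: Identifiability by Evaluation at Five Points

*Proof of Theorem 1.* Assume (i), and let $\mathcal I$ be the set of unit vectors with all coordinates positive. We have $T(z)\in\mathcal I$ exactly when $z\in\mathcal I$, and in that case $T(z)=z$. Since $\mu=\sigma$ on $\mathcal I$, the density of $Y$ equals $k_{A,\gamma}/\mathcal C_{\mathcal E}(A,\gamma)$ almost everywhere on $\mathcal I$. Set
$$
c=\log\frac{\mathcal C_{\mathcal E}(A,\gamma)}{\mathcal C_{\mathcal E}(A',\gamma')},\qquad B=A'-A-cI_p,\qquad v=\gamma'-\gamma .
$$
Then, for almost every $y\in\mathcal I$,
$$
\log\frac{f_{\mathrm{RRFB}}(y\mid A,\gamma)}{f_{\mathrm{RRFB}}(y\mid A',\gamma')}=y^\top By-v^\top y. \tag{2}
$$
By (i), the right side vanishes on a subset of full measure in $\mathcal I$. Such a subset is dense in $\mathcal I$, hence in its closure, so continuity of the right side gives
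$$
y^\top By=v^\top y\qquad\text{for all } y\in\mathcal S^{p-1}_{\ge0}.
$$

Taking $y=e_i$, the $i$th standard basis vector, gives $B_{ii}=v_i$ for every $i$. Now fix $i\ne j$ and take $y=se_i+te_j$, where $s,t>0$ and $s^2+t^2=1$. This gives $s^2v_i+2stB_{ij}+t^2v_j=sv_i+tv_j$, that is,
$$
2B_{ij}=\frac{1-s}{t}\,v_i+\frac{1-t}{s}\,v_j .
$$
At $(s,t)=(\tfrac35,\tfrac45)$, $(\tfrac45,\tfrac35)$, and $(\tfrac5{13},\tfrac{12}{13})$, we obtain
$$
2B_{ij}\;=\;\frac{v_i}{2}+\frac{v_j}{3}\;=\;\frac{v_i}{3}+\frac{v_j}{2}\;=\;\frac{2v_i}{3}+\frac{v_j}{5}.
$$
The middle equality gives $v_i=v_j$. The last then reads $\tfrac56v_i=\tfrac{13}{15}v_i$, so $v_i=v_j=B_{ij}=0$. Since $p\ge2$, every index belongs to such a pair. Hence $v=0$ and $B=0$, which is (ii).

Conversely, assume (ii). By (1), the two kernels are proportional, so they give $Z$ the same distribution. They therefore give $Y=T(Z)$ the same distribution, which is (i). $\square$

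### Appendix B: Stability of the Parameters

*Proof of Proposition 2.* Define $c$, $B$, and $v$ as in Appendix A, and put $h(y)=y^\top By-v^\top y$. Equation (2) holds for any two parameter pairs, so by continuity $|h|\le\varepsilon$ on $\mathcal S^{p-1}_{\ge0}$.

Fix $i\neq j$. Since $h(e_i)=B_{ii}-v_i$, and likewise for $j$, expanding $h$ gives
$$
\frac{h(se_i+te_j)-s^2h(e_i)-t^2h(e_j)}{st}=2B_{ij}-\frac{1-s}{t}\,v_i-\frac{1-t}{s}\,v_j
$$
for $s,t>0$ with $s^2+t^2=1$. The left side has absolute value at most $2\varepsilon/(st)$. At the three pairs $(s,t)$ of Appendix A, its values are
$$
D_1=2B_{ij}-\frac{v_i}{2}-\frac{v_j}{3},\qquad D_2=2B_{ij}-\frac{v_i}{3}-\frac{v_j}{2},\qquad D_3=2B_{ij}-\frac{2v_i}{3}-\frac{v_j}{5}.
$$
Thus $|D_1|,|D_2|\le\frac{25}{6}\varepsilon$ and $|D_3|\le\frac{169}{30}\varepsilon$. Eliminating $B_{ij}$ and $v_j$ yields
$$
v_i=54D_1-24D_2-30D_3,
$$
so $|v_i|\le(225+100+169)\varepsilon=494\,\varepsilon$ for every $i$. It follows that
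$$
|B_{ii}|=|v_i+h(e_i)|\le495\,\varepsilon,\qquad |B_{ij}|=\frac12\Bigl|D_1+\frac{v_i}{2}+\frac{v_j}{3}\Bigr|\le208\,\varepsilon. \qquad\square
$$
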